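# THE RELAXATION ERROR FOR VOLTERRA EQUATIONS WITH SMALL IMPULSES COUPLING CONSECUTIVE CONTROLS

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Volterra equation with piecewise constant controls and impulses at $N$ fixed times is compared with its relaxation by mixtures of policies. The data are bounded, Lipschitz in the state, and $\alpha$-Hölder in the current time. The mesh and the impulses are $O(1/N)$, and $\varepsilon$ bounds the part of an impulse that couples the old and new control values. Put $\beta=\min(1,\alpha+\frac12)$, and let $\rho_N=N^{-\beta}$, with an extra factor $\sqrt{\log N}$ when $\alpha=\frac12$. We prove that the worst-case mean-square distance from a relaxed trajectory to the ordinary trajectories has exact order $\rho_N+\varepsilon^{\beta/(1+\beta)}$. For $\alpha\ne\frac12$ the same holds in the uniform norm. If the control enters additively and the data are $C^{1,1}$ in the state, the worst-case gap between optimal values has exact order $\rho_N^2+\varepsilon^{2\beta/(1+2\beta)}$. The lower bounds come from explicit systems.

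## 1. Introduction.

This paper measures the distance between the impulsive control problem of Belbas and Schmidt [BS] and its relaxation. The optimality condition of [BS] is a variational inequality, and it does not assert a global maximum of a Hamiltonian. The classical way to obtain a global maximum is to admit mixtures of controls [W]. We determine how much this changes the trajectories and the optimal value, when the mesh and each of the $N$ impulses are $O(1/N)$.

Two features of the model in [BS] decide the answer. One is the memory, measured by the Hölder exponent $\alpha$ of the data in the current time. The other is the dependence of an impulse on the control both before and after a switching, measured by a bound $\varepsilon$ on its mixed differences. At the two ends of the range of $\varepsilon$, the exact worst-case orders are as follows.

| | trajectories, $\varepsilon=0$ | trajectories, $\varepsilon=1/N$ | values, $\varepsilon=0$ | values, $\varepsilon=1/N$ |
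|---|---|---|---|---|
| $\alpha>\frac12$ | $N^{-1}$ | $N^{-1/2}$ | $N^{-2}$ | $N^{-2/3}$ |
| $\alpha=\frac12$ | $N^{-1}\sqrt{\log N}$ | $N^{-1/2}$ | $N^{-2}\log N$ | $N^{-2/3}$ |
| $\alpha<\frac12$ | $N^{-1/2-\alpha}$ | $N^{-\frac{1+2\alpha}{3+2\alpha}}$ | $N^{-1-2\alpha}$ | $N^{-\frac{1+2\alpha}{2+2\alpha}}$ |

The entries for trajectories refer to a mean-square norm and to bounded data that are Lipschitz in the state. They also hold in the uniform norm, except for the logarithmic entry, where our uniform upper bound is $N^{-1}\log N$. The entries for values require additive controls and data that are $C^{1,1}$ in the state. The control set is any compact set.

For ordinary differential equations without impulses, first-order approximation of relaxed trajectories was proved by Sandberg [SA1, SA2] for general compact velocity sets, and by Sager, Bock and Diehl [SBD] for finitely many control values. Kirches, Manns and Ulbrich [KMU] carry the latter approach over to compact control-to-state operators. Rounding with switching costs or a limited number of switchings is treated in [BHKM, SZ]. The rounding rules of [SBD, KMU] do not look at the kernel, and no such rule can do better than $N^{-\alpha}$ here (remark 7.2).

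In a differential equation, the direct effect of one control value is a vector, and partial sums of vectors can be balanced with a constant depending on the dimension [BG, O]. In a Volterra equation this effect is a function of all later times. We use partial colouring, due to Beck and Spencer [BE, SP], in the form given by Lovett and Meka [LM]. The gain of $\frac12$ in the exponent, and the repeated reduction of the support of a measure, are familiar from the approximation of zonoids [MA, SI]. Plain iteration of partial colouring loses a logarithm, even for smooth kernels. Lemma 4.2 removes it when $\alpha>\frac12$, and lemma 7.2 shows that a logarithmic loss is unavoidable when $\alpha=\frac12$.

Sections 3 through 6 contain the upper bounds, and section 7 contains the examples. Section 8 specializes the results to impulsive differential equations.

## 2. Statement of the problem.

Let $N\ge2$ and $0=\tau_0<\tau_1<\dots<\tau_{N+1}=T$, and let $U$ be a compact subset of a Euclidean space. A *policy* is a point $\mathbf a=(a_1,\dots,a_{N+1})\in U^{N+1}$. Its control function is $u(t)=a_i$ on $[\tau_{i-1},\tau_i)$.

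Trajectories take values in $\mathbb R^d$. They are continuous except for jumps at $\tau_1,\dots,\tau_N$, and we take them left-continuous, so that $x(\tau_i)=x(\tau_i^-)$. The state equation of [BS] is $x=S_{\mathbf a}x$, where

$$(S_{\mathbf a}x)(s)=h(s)+\int_0^s f(s,t,x(t),u(t))\,dt+\sum_{i:\,0<\tau_i<s}G(s,\tau_i,x(\tau_i),a_i,a_{i+1}).\tag{2.1}$$

A *relaxed policy* is a Borel probability measure $\mu$ on $U^{N+1}$. Its state equation is $x=S_\mu x$, where $S_\mu=\int S_{\mathbf a}\,d\mu(\mathbf a)$. The solutions are denoted by $x_{\mathbf a}$ and $x_\mu$, and policies are identified with point masses.

Fix $0<\alpha\le1$ and $L\ge1$. We assume:

**(H1)** $h,f,G$ are continuous, and $\tau_i-\tau_{i-1}\le L/N$.

**(H2)** Both $F=f$ and $F=NG$ satisfy $|F|\le L$ and, for $s,s'\ge t$,
$$|F(s,t,x,\cdot)-F(s',t,x',\cdot)|\le L\big(|s-s'|^\alpha+|x-x'|\big).$$

**(H3)** For some $\varepsilon\in[0,4L/N]$ and all $a,a',b,b'\in U$,
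$$|G(\cdot,a,b)-G(\cdot,a',b)-G(\cdot,a,b')+G(\cdot,a',b')|\le\varepsilon .$$

By (H2), condition (H3) always holds with $\varepsilon=4L/N$. It holds with $\varepsilon=0$ when $G$ is the sum of a term independent of $a$ and a term independent of $b$.

The cost is $J(\mu)=g(x_\mu(T))$. Running and switching costs that satisfy the same conditions are included by adding state components.

We use the uniform norm $\|\cdot\|_\infty$, and the norm $\|\cdot\|$ and inner product of $L^2(\lambda)$, where
$$\lambda=dt+\frac1N\sum_{i=1}^N\delta_{\tau_i}+\delta_T .$$
Put $\beta=\min(1,\alpha+\frac12)$ and $\gamma=1-\beta$. For $n\ge1$ define
$$\rho_n=\rho_n'=n^{-\beta}\quad(\alpha\ne\tfrac12),\qquad \rho_n=\frac{\sqrt{\log(n+1)}}n,\quad\rho_n'=\frac{\log(n+1)}n\quad(\alpha=\tfrac12).$$
Positive constants $c,C$, and constants in $O(\cdot)$, depend only on $\alpha,d,L,T$.

## 3. Elementary properties of the relaxed state equation.

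The equation $x=S_\mu x$ has a unique solution, obtained on one interval after another as in [BS, theorem 3.1]. By (H2),
$$|S_\mu x-S_\mu y|(s)\le L\int_{[0,s)}|x-y|\,d\lambda .$$

**Lemma 3.1.** *If $z,e\ge0$ are bounded Borel functions with $z(s)\le e(s)+L\int_{[0,s)}z\,d\lambda$, then $z(s)\le e(s)+C\int e\,d\lambda$. Consequently, for any relaxed policies $\mu,\mu'$,*
$$\|x_{\mu'}-x_\mu\|\le C\,\|S_{\mu'}x_\mu-x_\mu\|,\tag{3.1}$$
*and the same inequality holds for the uniform norm.*

*Proof:* Iterate the hypothesis, using that the set $\{t_1<\dots<t_k\}$ has product measure at most $(T+2)^k/k!$. For (3.1), take $z=|x_{\mu'}-x_\mu|$ and $e=|S_{\mu'}x_\mu-x_\mu|$. ///

Next we separate the contributions of the individual control values. Fix $x=x_\mu$ and a point $u_0\in U$. Let $G_i(a,b)$ be the function of $s$ equal to $G(s,\tau_i,x(\tau_i),a,b)$ for $s>\tau_i$ and to zero otherwise, and set $G_0=G_{N+1}=0$. Define
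$$v_i(\mathbf a)(s)=\int_{[\tau_{i-1},\tau_i]\cap[0,s]}f(s,t,x(t),a_i)\,dt+\big[G_i(a_i,a_{i+1})-G_i(u_0,a_{i+1})+G_{i-1}(u_0,a_i)\big](s).$$
The terms containing $u_0$ telescope, so
$$S_{\mathbf a}x=h+\sum_{i=1}^{N+1}v_i(\mathbf a).\tag{3.2}$$
Conditions (H1)–(H3) give two properties.

**(P1)** $v_i(\mathbf a)$ vanishes on $[0,\tau_{i-1}]$, is bounded by $C/N$, and is $\alpha$-Hölder on $(\tau_i,T]$ with constant $C/N$.

**(P2)** $v_i(\mathbf a)$ depends only on $a_i,a_{i+1}$, and does so continuously in the uniform norm. Changing $a_{i+1}$ changes it by at most $\varepsilon$.

## 4. Sums of Hölder functions with jumps.

A *pulse* at time $t$, of size at most $\kappa$, is a function $w=b\,1_{(t,T]}+\varphi$ on $[0,T]$, where $b\in\mathbb R^d$ and
$$|b|\le\kappa,\qquad\varphi(0)=0,\qquad|\varphi(s)-\varphi(s')|\le\kappa|s-s'|^\alpha .$$

We use the following result [LM, theorem 4].

*Let $y\in[-1,1]^n$. Let $\zeta_j\in\mathbb R^n$ and $c_j\ge0$ be countable families with $\sum_j\exp(-c_j^2/16)\le n/16$. Then some $z\in[-1,1]^n$ has at least $n/2$ coordinates equal to $\pm1$ and satisfies $|(z-y)\cdot\zeta_j|\le c_j|\zeta_j|$ for all $j$.*

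Here $|\zeta_j|$ is the Euclidean norm. In [LM] the families are finite and the coordinates are within an arbitrarily small distance of $\pm1$. The form above follows by compactness.

In the next two lemmas, $w_i=b_i1_{(t_i,T]}+\varphi_i$, $1\le i\le n$, are pulses of size at most $1$, numbered so that $t_1\le\dots\le t_n$.

**Lemma 4.1.** *Let $y\in[-1,1]^n$ and $e\in L^2(\lambda)$. There is $z\in[-1,1]^n$, with at least $n/2$ coordinates equal to $\pm1$, for which $\Phi=\sum(z_i-y_i)\varphi_i$ and $E=\sum(z_i-y_i)w_i$ satisfy*
$$\|\Phi\|_\infty\le Cn^{1/2-\alpha},\qquad\|E\|_\infty\le Cn^\gamma,\qquad\langle E,e\rangle\le0 .$$

*Proof:* If $n<200d$, choose each $z_i=\pm1$ so that $(z_i-y_i)\langle w_i,e\rangle\le0$.

Otherwise let $j_0\ge0$ be the largest integer with $d2^{j_0}\le n/200$. We impose these linear constraints with threshold zero:

- $\langle E,e\rangle=0$;
- $\Phi(lT2^{-j_0})=0$ for $1\le l\le2^{j_0}$;
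- $\sum(z_i-y_i)b_i=0$ over each of the first $\lfloor n/(100d)\rfloor$ successive groups of $100d$ indices.

For a dyadic subinterval $I$ of length $T2^{-j}$, $j\ge j_0$, let $\Delta_I\varphi$ be the value of $\varphi$ at the midpoint minus its average at the endpoints. Then $|\Delta_I\varphi_i|\le C2^{-j\alpha}$. We constrain each coordinate of $\Delta_I\Phi$ with the threshold $c_j$ defined by $\exp(-c_j^2/16)=4^{j_0-j}$.

The sum of all the exponentials is at most $1+n/200+n/100+n/100\le n/16$, so an admissible $z$ exists. Let $\Phi_j$ be the piecewise linear interpolant of $\Phi$ with step $T2^{-j}$. Then $\Phi_{j_0}=0$ and
$$\|\Phi_{j+1}-\Phi_j\|_\infty=\max_I|\Delta_I\Phi|\le C\sqrt{n(j-j_0)}\;2^{-j\alpha}.$$
Summing over $j\ge j_0$ gives the bound on $\Phi$. Each value of $E-\Phi$ is a sum of $(z_i-y_i)b_i$ over an initial segment of indices, and hence has norm at most $200d$. ///

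Repeated use of lemma 4.1 may add a constant to the error in the jumps at each of about $\log n$ steps. To avoid this, we first cancel the jumps against each other.

**Lemma 4.2.** *If $\alpha>\frac12$, there are signs $\sigma_i=\pm1$ with $\|\sum\sigma_iw_i\|_\infty\le C$.*

*Proof:* Fix an integer $D$ with $D^{\alpha-1/2}\ge4$, and put $\eta=1/(2D)$. Partition the unit ball of $\mathbb R^d$ into $Q\le C$ sets of diameter at most $\eta$. For $\chi\in\mathbb R^n$ write $b(\chi)=\sum\chi_ib_i$ and $\varphi(\chi)=\sum\chi_i\varphi_i$, and let $\operatorname{end}\chi$ be the largest index in the support of $\chi$.

*Step 1: construction of a forest.* The nodes of level $0$ are the coordinate vectors. Inductively, the nodes of level $r$ have disjoint supports, each has $2^r$ nonzero entries equal to $\pm1$, and each satisfies $|b(\chi)|\le\eta^r$.

Divide the nodes of level $r$ into $Q$ classes, according to the set that contains $\eta^{-r}b(\chi)$. Order each class by $\operatorname{end}\chi$, and pair the first node with the second, the third with the fourth, and so on. Each pair $\chi',\chi''$ produces a node $\chi'-\chi''$ of level $r+1$, with children $\chi',\chi''$. The new nodes have the required properties.

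Unpaired nodes are called roots. There are at most $Q$ roots of each level, and the supports of all roots partition $\{1,\dots,n\}$. Since we pair neighbours in each class, we have:

(∗) For each $k$ and $r$, at most $Q$ pairs of level $r$ satisfy $\operatorname{end}\chi'\le k<\operatorname{end}\chi''$.

*Step 2: choice of the signs.* We maintain a family of nodes whose supports partition $\{1,\dots,n\}$, together with coefficients $y_\chi\in[-1,1]$, and we put $y=\sum y_\chi\chi$. Initially the family consists of the roots, and all coefficients are zero. Call a member fractional if $|y_\chi|<1$.

Treat the levels in decreasing order. As long as the number $m$ of fractional members of level $r$ is at least $D^r$, update their coefficients by lemma 4.1, applied to the pulses $2^{-r}\varphi(\chi)$. When fewer than $D^r$ remain, replace each of them by its two children, with coefficients $y_\chi$ and $-y_\chi$. This replacement does not change $y$. At level $0$ no fractional member remains, so the final $y$ is a sign vector $\sigma$.

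When level $r$ is reached, the family has at most $Q+2D^{r+1}$ members of that level. Each update at least halves $m$, so there are at most $1+\log_2(Q+2D)$ updates at this level. Each changes $\varphi(y)$ by at most
$$C2^rm^{1/2-\alpha}\le C2^r4^{-r}.$$
Summing over the levels gives $\|\varphi(\sigma)\|_\infty\le C$.

*Step 3: the jumps.* Fix $k$. Starting from the final family, repeatedly replace by its children any node whose support meets both $\{1,\dots,k\}$ and its complement. Then $\sum_{i\le k}\sigma_ib_i$ is a signed sum of $b(\chi)$ over the resulting nodes with $\operatorname{end}\chi\le k$. Such a node either belongs to the final family or has a sibling that ends after $k$. By (∗),
$$\Big|\sum_{i\le k}\sigma_ib_i\Big|\le\sum_{r\ge0}(2Q+2D^{r+1})\eta^r\le4Q+4D .$$
Together with step 2, this proves the lemma. ///

We now pass from signs to arbitrary choices. For $i=1,\dots,n$, let $p_i$ be a probability distribution on a finite indexed family of pulses of size at most $1$, all at the same time $t_i$. Call $p_i$ *mixed* if it is not a point mass. Let $W(p)$ be the sum of the means of $p_1,\dots,p_n$.

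**Lemma 4.3.** *Each of the following can be achieved by distributions $p_i'$ with $\operatorname{supp}p_i'\subset\operatorname{supp}p_i$.*

*(i) At most $n/4$ of the $p_i'$ are mixed, and $\|W(p')-W(p)\|_\infty\le Cn^\gamma$.*

*(ii) No $p_i'$ is mixed, $\|W(p')-W(p)\|\le Cn\rho_n$, and $\|W(p')-W(p)\|_\infty\le Cn\rho_n'$.*

*Proof:* Let $M$ be the total number of support points of the mixed distributions. Form as many disjoint pairs as possible within each support. There are $P\ge M/3$ pairs, of total mass at most $n$. Hence each of the lightest $\lceil P/2\rceil$ pairs has mass $q\le\min(1,6n/M)$.

Write the masses in such a pair $w,w'$ as $q(1+y)/2$ and $q(1-y)/2$. Replacing $y$ by $z$ changes $W$ by $(z-y)\,q(w-w')/2$, and it removes a support point if $z=\pm1$. Apply lemma 4.1, after rescaling, to the pulses $q(w-w')/2$. Take for $e$ the change in $W$ accumulated so far. This step reduces $M$ to at most $11M/12$, and changes $W$ by a function $E$ with
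$$\|E\|_\infty\le C\min(1,n/M)\,M^\gamma,\qquad\|e+E\|^2\le\|e\|^2+\|E\|^2 .\tag{4.1}$$

We repeat this step. Since $\gamma<1$, the steps with $M>n$ contribute a geometric series bounded by $Cn^\gamma$. The number of steps with $n/4<M\le n$ is bounded. Stopping when $M\le n/4$ proves (i).

For (ii) with $\alpha\le\frac12$, continue until $M=0$. If $\alpha<\frac12$, then $\gamma>0$, and the steps with $M\le n$ also contribute at most $Cn^\gamma$. If $\alpha=\frac12$, there are $O(\log(n+1))$ such steps. In that case both $\sum\|E\|_\infty$ and $\sum\|E\|^2$ are $O(\log(n+1))$, and (4.1) gives (ii).

For $\alpha>\frac12$ we use dyadic halving, as in [LSV]. At the price of changing $W$ by at most $1$, make every $p_i$ uniform on a list of $2^r$ of its support points, with repetitions allowed and $r$ large. Pair the entries of each list, and apply lemma 4.2 to all the pulses $(w-w')/2$. Keep $w$ or $w'$ according to the sign. The lists now have length $2^{r-1}$, and $W$ has changed by at most $C2^{1-r}$. Continue until the lists have length one. The total change is at most $C$. ///

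## 5. Approximation of relaxed trajectories.

Passing from one policy to another at a switching time produces an error of at most $\varepsilon$. We therefore round on *blocks* of consecutive indices, and subdivide only the blocks that remain mixed.

**Lemma 5.1.** *Assume (H1)–(H3). Let $\mu$ be a relaxed policy and let $1\le n\le N$ be an integer. There are a partition of $\{1,\dots,N+1\}$ into at most $2n$ blocks $B$, and policies $\mathbf a^B\in\operatorname{supp}\mu$, such that the policy defined by $a_i=a_i^B$ for $i\in B$ satisfies*
$$\|x_{\mathbf a}-x_\mu\|\le C(n^{-\beta}+n\varepsilon+\rho_N),\qquad\|x_{\mathbf a}-x_\mu\|_\infty\le C(n^{-\beta}+n\varepsilon+\rho_N').$$

*Proof:* For $B=\{i',\dots,i''\}$, put $v_B=\sum_{i\in B}v_i$ and $w_B=1_{(\tau_{i''},T]}v_B$. By (P1), $w_B(\mathbf a)$ is a pulse at time $\tau_{i''}$ of size at most $C|B|/N$. The remainder $v_B-w_B$ is bounded by $C|B|/N$ and vanishes outside $(\tau_{i'-1},\tau_{i''}]$. Thus the remainders of different blocks do not overlap.

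Let $2^p$ be the least power of two with $n2^p\ge N+1$, so that $2^p\le4N/n$. Start with at most $n$ blocks, each of at most $2^p$ indices. Every block will carry a finitely supported probability measure $\mu_B$ on $\operatorname{supp}\mu$. We follow the function
$$V=\sum_B\int v_B\,d\mu_B .$$
Initially all $\mu_B$ are equal to one approximation of $\mu$. By (3.2) and (P2), it can be chosen so that $\|h+V-x_\mu\|_\infty\le1/N$.

At the beginning of stage $r=0,\dots,p-1$ there are $m_r\le n2^{-r}$ blocks with mixed measures, each of at most $2^{p-r}$ indices. If $m_r>0$, apply lemma 4.3(i) to their pulses $w_B$. Including the remainders, this changes $V$ uniformly by at most
$$C\,\frac{2^{p-r}}N\,(m_r^\gamma+1)\le C2^{-r}n^{-\beta}.$$
At most $m_r/4$ blocks remain mixed. Cut each of them into at most two blocks of at most $2^{p-r-1}$ indices, which inherit its measure. This leaves $V$ unchanged and gives $m_{r+1}\le m_r/2$.

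After these stages there are at most $n+\sum_r m_r/4\le2n$ blocks. The mixed ones are single indices, and there are at most $N$ of them. Apply lemma 4.3(ii) to these. The change in $V$ is at most $C\rho_N$ in the norm $\|\cdot\|$, and at most $C\rho_N'$ uniformly.

Each $\mu_B$ is now a point mass at some $\mathbf a^B$. Define $\mathbf a$ as in the statement. By (P2), $v_i(\mathbf a)=v_i(\mathbf a^B)$ for every $i\in B$ except possibly the last, where the difference is at most $\varepsilon$. Hence $\|S_{\mathbf a}x_\mu-h-V\|_\infty\le2n\varepsilon$. Add the errors and apply (3.1). ///

**Theorem 5.1.** *Under (H1)–(H3), for every relaxed policy $\mu$ there is a policy $\mathbf a$ with*
$$\|x_{\mathbf a}-x_\mu\|\le C\big(\rho_N+\varepsilon^{\beta/(1+\beta)}\big),\qquad\|x_{\mathbf a}-x_\mu\|_\infty\le C\big(\rho_N'+\varepsilon^{\beta/(1+\beta)}\big).$$

*Proof:* In lemma 5.1 take $n=\min(N,\lceil\varepsilon^{-1/(1+\beta)}\rceil)$, with $n=N$ if $\varepsilon=0$. ///

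## 6. Maximum principle and optimal values.

In this section we add the following condition.

**(H4)** $f=f_0(s,t,x)+f_1(s,t,u)$ and $G=G^0(s,t,x)+G^1(s,t,a,b)$. The derivatives in $x$ of $f_0$, $NG^0$ and $g$ are continuous, bounded by $L$, and $L$-Lipschitz in $x$.

By (3.1) and (P2), $J$ is weakly continuous on the compact set of relaxed policies. Let $\mu^*$ be a minimizer and put $x^*=x_{\mu^*}$. The variational equation is the linear impulsive equation $\xi=e+A\xi$, where
$$(A\xi)(s)=\int_0^sf_x(s,t,x^*(t))\,\xi(t)\,dt+\sum_{i:\,0<\tau_i<s}G_x(s,\tau_i,x^*(\tau_i))\,\xi(\tau_i).$$
It has a unique solution. The linear functional $\ell(e)=g_x(x^*(T))\,\xi(T)$ plays the role of the co-state, and lemma 3.1 gives $|\ell(e)|\le C\|e\|_\infty$. We define the Hamiltonian of a whole policy by
$$H(\mathbf a)=-\ell(S_{\mathbf a}x^*-x^*).\tag{6.1}$$

For any $\mu$, put $\delta x=x_\mu-x^*$. By (H4),
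$$\delta x=(S_\mu x^*-x^*)+A\,\delta x+R,\qquad\|R\|_\infty\le C\|\delta x\|^2 .$$
Since $|\delta x(T)|\le\|\delta x\|$, it follows that
$$J(\mu)-J(\mu^*)=-\int H\,d\mu+O(\|x_\mu-x^*\|^2).\tag{6.2}$$

Clearly $\int H\,d\mu^*=0$. For $\mu=(1-\theta)\mu^*+\theta\delta_{\mathbf a}$, inequality (3.1) shows that the remainder in (6.2) is $O(\theta^2)$. Letting $\theta\to0^+$ gives $H(\mathbf a)\le0$. Since $H$ is continuous, we obtain the usual maximum principle for relaxed controls:
$$H(\mathbf a)=\max H=0\qquad\text{for all }\mathbf a\in\operatorname{supp}\mu^*.\tag{6.3}$$
Rounding nearly preserves this property.

**Theorem 6.1.** *Under (H1)–(H4), there is a policy $\mathbf a$ such that*
$$0\le J(\mathbf a)-J(\mu^*)\le C\big(\rho_N^2+\varepsilon^{2\beta/(1+2\beta)}\big),\qquad H(\mathbf a)\ge\max H-C\varepsilon^{2\beta/(1+2\beta)}.$$

*Proof:* Apply lemma 5.1 to $\mu^*$. By (3.2), $H$ is a constant plus the sum of the functions $H_i=-\ell(v_i)$. By (P2), $H_i$ depends only on $a_i,a_{i+1}$, and it changes by at most $C\varepsilon$ when $a_{i+1}$ changes.

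Fix $\bar{\mathbf a}\in\operatorname{supp}\mu^*$ and a block $B$. Let $\tilde{\mathbf a}$ agree with $\bar{\mathbf a}$ on $B$ and with $\mathbf a^B$ elsewhere. By (6.3),
$$0\ge H(\tilde{\mathbf a})-H(\mathbf a^B)\ge\sum_{i\in B}\big[H_i(\bar{\mathbf a})-H_i(\mathbf a^B)\big]-C\varepsilon .$$
The term $C\varepsilon$ accounts for the last index of $B$ and the index just before $B$. Replacing $\mathbf a^B$ by $\mathbf a$ in the sum changes it by at most $C\varepsilon$. Summation over the blocks gives $H(\mathbf a)\ge-Cn\varepsilon$.

Since $n\varepsilon\le4L$, lemma 5.1 and (6.2) yield
$$J(\mathbf a)-J(\mu^*)\le C(n\varepsilon+n^{-2\beta}+\rho_N^2).$$
Take $n=\min(N,\lceil\varepsilon^{-1/(1+2\beta)}\rceil)$, with $n=N$ if $\varepsilon=0$. ///

## 7. Lower bounds.

Let $T=2$, $U=[-1,1]$ and $0\le\varepsilon\le1/N$. Let $K$ be a continuous kernel that is $\alpha$-Hölder in $s$. Consider the state $x=(X,Y,Z)$ and the cost given by
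$$\begin{aligned}X(s)&=\int_0^sK(s,t)u(t)\,dt,\\ Y(s)&=\int_0^s(1-u(t)^2)\,dt+\frac\varepsilon4\sum_{i:\,0<\tau_i<s}(1-a_ia_{i+1}),\\ Z(s)&=\int_0^sX(t)^2\,dt,\qquad\qquad J=Y(2)+Z(2).\end{aligned}\tag{7.1}$$

We cut off the function $X^2$ smoothly outside the bounded range of $X$. For the kernels below, the data then satisfy (H2)–(H4) with $L$ depending only on $\alpha$, and (H1) holds for equally spaced times.

Let $\mu_0$ give mass $\frac12$ to each of the constant policies $1$ and $-1$. Then $x_{\mu_0}=0$. Since $J\ge0$, the relaxed policy $\mu_0$ is optimal.

We use the Rudin–Shapiro polynomials [R]. For each $j\ge0$, the polynomial $P_j$ has degree $2^j-1$, all its coefficients are $\pm1$, and $|P_j|\le2^{(j+1)/2}$ on the unit circle. Put
$$R_j(s)=\operatorname{Re}\big(z^{2^j}P_j(z)\big),\qquad z=e^{2\pi is}.$$
The Fourier coefficient $\hat R_j(\nu)$ equals $\pm\frac12$ for $2^j\le|\nu|<2^{j+1}$, and is zero otherwise. Bernstein's inequality for the derivative of a trigonometric polynomial gives
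$$|R_j(s)-R_j(s')|\le C2^{j/2}\min(1,2^j|s-s'|).\tag{7.2}$$

**Lemma 7.1.** *For each $\alpha\in(0,1]$ there is a kernel $K$, $\alpha$-Hölder in both variables, with the following property. Every step function $u$ with values $\pm1$ and $m$ changes of sign satisfies*
$$\int_0^2X^2\,ds\ge c\,(m+1)^{-2\beta}.$$

*Proof:* For $\alpha\ge\frac12$ take $K=1$. Then $X$ has slope $\pm1$ on $m+1$ intervals, whose lengths $l_k$ add up to $2$. Therefore $\int X^2\ge\sum l_k^3/12\ge c(m+1)^{-2}$.

For $\alpha<\frac12$, let $k=1+\sum_{j\ge0}2^{-j\beta}R_j$. By (7.2), $k$ is $\alpha$-Hölder. Set $K(s,t)=k(s-t)\sin\pi t$ for $t\le1$, and $K(s,t)=0$ for $t>1$. On $[1,2]$, the function $X$ is the convolution, with period one, of $k$ and the function $v(t)=u(t)\sin\pi t$, $0\le t<1$.

We have $|v|\le1$ and $\int_0^1v^2=\frac12$, and the variation of $v$ over a period is at most $2(m+1)$. Hence, for $r>0$,
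$$\sum_\nu2(1-\cos2\pi\nu r)|\hat v(\nu)|^2=\int_0^1|v(t+r)-v(t)|^2dt\le4(m+1)r .$$
Let $\Lambda=8(m+1)$ and average over $0<r<1/\Lambda$. The average of $2(1-\cos2\pi\nu r)$ is at least $1$ when $|\nu|\ge\Lambda$. Thus $\sum_{|\nu|\ge\Lambda}|\hat v(\nu)|^2\le\frac14$, and the remaining frequencies carry at least $\frac14$.

For $|\nu|<\Lambda$ we have $|\hat k(\nu)|\ge\frac12\Lambda^{-\beta}$. Parseval's identity now gives $\int_1^2X^2\ge\Lambda^{-2\beta}/16$. ///

**Lemma 7.2.** *Let $\alpha=\frac12$ and $\tau_i=i\Delta$, where $\Delta=2/(N+1)$. There is a continuous kernel $K_N$, bounded and $\frac12$-Hölder in $s$ with absolute constants, such that every policy with values $\pm1$ satisfies $\int_0^2X^2\,ds\ge c\rho_N^2$.*

*Proof:* Let $q$ be the largest integer with $2^q-1\le(N+1)/2$. Consider the $2^q-1$ functions
$$k_{jl}(s)=2^{-j}R_j(s+l2^{-j}),\qquad0\le j<q,\quad0\le l<2^j .$$
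They are uniformly bounded and, by (7.2), uniformly $\frac12$-Hölder.

They are also orthogonal on $[1,2]$. Different values of $j$ have disjoint spectra. For equal $j$ and $l\ne l'$, the inner product is a multiple of $\sum_{2^j\le|\nu|<2^{j+1}}e^{2\pi i\nu(l-l')/2^j}$, which is zero. Moreover $\int_1^2k_{jl}^2=2^{-j-1}$.

Assign to each pair $(j,l)$ its own interval $[\tau_{i-1},\tau_i]\subset[0,1]$. For $t$ in that interval put
$$K_N(s,t)=k_{jl}(s)\sin\frac{\pi(t-\tau_{i-1})}\Delta ,$$
and put $K_N=0$ for all other $t$. Then $X=(2\Delta/\pi)\sum\pm k_{jl}$ on $[1,2]$. Whatever the signs are, $\int_1^2X^2=(2\Delta/\pi)^2q/2\ge c\rho_N^2$. ///

**Theorem 7.1.** *For the system (7.1) with the kernel of lemma 7.1, every choice of $N$ switching times and every policy $\mathbf a$ satisfy*
$$\|x_{\mathbf a}-x_{\mu_0}\|\ge c\big(N^{-\beta}+\varepsilon^{\beta/(1+\beta)}\big),\qquad J(\mathbf a)-J(\mu_0)\ge c\big(N^{-2\beta}+\varepsilon^{2\beta/(1+2\beta)}\big).$$
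*For $\alpha=\frac12$, with the kernel and times of lemma 7.2, these quantities are at least $c\rho_N$ and $c\rho_N^2$, respectively.*

*Consequently, the mean-square bound of theorem 5.1 and the cost bound of theorem 6.1 have the best possible order for all $\alpha\in(0,1]$, $N\ge2$ and $0\le\varepsilon\le1/N$.*

*Proof:* Let $\bar u=1$ where $u\ge0$, and $\bar u=-1$ elsewhere. Let $\bar X$ be the corresponding first component, and let $m\le N$ be the number of sign changes of $\bar u$.

Since $|u-\bar u|\le1-u^2$, we have $\|X-\bar X\|_\infty\le CY(2)$. At a sign change $a_ia_{i+1}\le0$, and so $\varepsilon m\le4Y(2)$. Using also $0\le Y(2)\le3$, we obtain
$$\Big(\int_0^2\bar X^2\Big)^{1/2}+\varepsilon m\le C\|x_{\mathbf a}\|,\qquad\int_0^2\bar X^2+\varepsilon m\le CJ(\mathbf a).$$
Lemma 7.2 gives the assertion about $K_N$.

For the other kernel, use lemma 7.1 and the inequality
$$(m+1)^{-\theta}+\varepsilon m\ge c\big(N^{-\theta}+\varepsilon^{\theta/(1+\theta)}\big),\qquad\theta\in\{\beta,2\beta\}.$$
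The term $N^{-\theta}$ comes from $m\le N$. For the second term, when $\varepsilon>0$, either $m\ge\varepsilon^{-1/(1+\theta)}$ or $m+1\le2\varepsilon^{-1/(1+\theta)}$.

For the last assertion with $\alpha=\frac12$, take whichever kernel gives the larger bound. ///

Since $\|\cdot\|\le C\|\cdot\|_\infty$, the uniform bound of theorem 5.1 is also sharp if $\alpha\ne\frac12$ or $\varepsilon\ge(\rho_N')^2$. In the remaining case our uniform bounds differ by a factor of at most $C\sqrt{\log N}$, and we have not determined the exact order.

**Remark 7.1.** In these examples no ordinary policy satisfies a global maximum condition with its own co-state. Define $H_{\mathbf a}$ by (6.1), with $x_{\mathbf a}$ in place of $x^*$ throughout. The derivation of (6.2) did not use optimality, and $J$ in (7.1) is a convex function of $\mu$. Differentiating from $\delta_{\mathbf a}$ towards $\mu_0$ therefore gives
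$$\max H_{\mathbf a}-H_{\mathbf a}(\mathbf a)\ge\int H_{\mathbf a}\,d\mu_0\ge J(\mathbf a)-J(\mu_0).$$
Thus the variational inequality of [BS] cannot be strengthened to a global maximum condition with an error smaller than the cost gap in theorem 7.1. We do not claim that this bound on the error is attained.

**Remark 7.2.** The rounding has to depend on the kernel. Suppose that a rule turns $\mu_0$, for equally spaced times, into a policy with values $a_i=\pm1$ without knowing $K$. Define $K(s,t)=N^{-\alpha}a_i\sin(\pi(t-\tau_{i-1})/\Delta)$ for $t\in[\tau_{i-1},\tau_i]$. This kernel is $\alpha$-Hölder in both variables, uniformly in $N$, and $X(2)=4N^{-\alpha}/\pi$. For every $\alpha<1$ this is of larger order than $\rho_N'$.

## 8. Application to impulsive differential equations.

If $h$ is constant and $f,G$ do not depend on $s$, the state equation becomes
$$\dot x=f(t,x,u),\qquad x(\tau_i^+)=x(\tau_i^-)+G(\tau_i,x(\tau_i^-),a_i,a_{i+1}).$$
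We may then take $\alpha=\beta=1$. The example (7.1) with $K=1$ is of this form. Theorems 5.1, 6.1 and 7.1 therefore give:

**Theorem 8.1.** *For impulsive differential equations satisfying (H1)–(H3), every relaxed trajectory is within uniform distance $C(N^{-1}+\varepsilon^{1/2})$ of an ordinary trajectory. If (H4) also holds, the optimal values differ by at most $C(N^{-2}+\varepsilon^{2/3})$. Both orders are attained in dimension three, for every $0\le\varepsilon\le1/N$.*

Thus the first-order approximation known without impulses survives, in the worst case, exactly when $\varepsilon=O(N^{-2})$. The exponent $\frac23$ in the example comes from the same balance between oscillation and switching as in Müller's variational model [MU].

The additive form in (H4) cannot be dropped, even when $\varepsilon=0$. Take $U=\{-1,1\}$, $f=0$, and a state $(X,Z)$ starting at zero. Let the jumps be $a_i/N$ and $-2X(\tau_i^-)a_i/N$, and let $J=X(T)^2+Z(T)$, with the data cut off smoothly outside the range of the state. Every jump increases $X^2+Z$ by $N^{-2}$. Hence every policy has cost $1/N$, whereas $\mu_0$ has cost zero.
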